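\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\Ts}{\mathbb{T}}
\newcommand{\Ds}{\mathbb{D}}
\newcommand{\Rs}{\mathbb{R}}
\newcommand{\Sts}{\mathbb{S}_+(\Ts)}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\KL}{\Sc_{\mathrm{KL}}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Is}{\mathcal{I}_\Sigma}
\newcommand{\e}{\mathrm{e}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Rational spectral estimates attain the minimum discrimination\\ information up to the sharp asymptotic factor $2\nu/(2\nu-1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
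\maketitle

\begin{abstract}
The principle of minimum discrimination information selects a
non-rational spectral density among those having given second-order
statistics. Zorzi proposed to replace it with the rational minimizer
of the Alpha divergence of order $1-1/\nu$, and conjectured that the
latter converges to the former as $\nu\to\infty$. We prove the
conjecture, and we determine the worst-case cost of the replacement
for each finite $\nu$. The discrimination information of the rational
solution is at most $2\nu/(2\nu-1)$ times the minimum, plus a
logarithmic remainder. The bound is independent of the number of
statistics and of the conditioning of the covariance matrix, and the
factor cannot be lowered. For $\nu=1$ it compares the two classical
maximum entropy methods: to leading order, the Shannon entropy deficit
of the Burg spectrum is at most twice that of any spectrum with the
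same covariance lags.
\end{abstract}

\section{Introduction}
Consider a real stationary process with unknown spectral density on
the unit circle $\Ts$. Two pieces of information about it are
available. One is a rational {\em prior} $\Psi$. The other is the
covariance $\Sigma$ of the output of a bank of filters
$G(z)=(zI-A)^{-1}B$ fed by the process. Here $A\in\Rs^{n\times n}$ has
spectral radius $r<1$, $B\in\Rs^n$, the pair $(A,B)$ is reachable, and
$n>1$. THREE-like estimation \cite{BGL,GL} looks for a density $\Phi$
close to $\Psi$ such that
\begin{equation}\label{constraint}
\int G\Phi G^*=\Sigma .
\end{equation}
Integrals with no differential are taken on $\Ts$ with respect to
$\de\vartheta/2\pi$. The choice $G(z)=[z^{-n}\;\ldots\;z^{-1}]^T$
fixes the first $n$ covariance lags, and is referred to as {\em
covariance extension}.

The principle of minimum discrimination information, MinxEnt
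\cite{Kullback}, prescribes the minimizer $\Phi_\infty$ of
\[
\KL(\Phi\|\Psi)=\int\Big(\Phi\log\frac{\Phi}{\Psi}-\Phi+\Psi\Big)
\]
under (\ref{constraint}). This density is an exponential \cite{G06},
and in general no finite-dimensional system realizes it. Other
criteria have been adopted for this reason. Georgiou and Lindquist
\cite{GL} exchange the two arguments, which for a flat prior gives the
maximum entropy spectrum of Burg \cite{Burg}. The {\em Hellinger}
distance is used in \cite{FPR}, and the Beta and Tau families in
\cite{Zbeta,Ztau}. The work closest to ours is that of Zorzi \cite{Z}.
He showed that the Alpha divergence of order $1-1/\nu$, with $\nu$ a
positive integer, has a rational minimizer $\Phi_\nu$ of degree at
most $\deg[\Psi]+2n\nu$. On numerical evidence he conjectured that
$\Phi_\nu\to\Phi_\infty$ uniformly, and he proposed $\Phi_\nu$ as a
rational substitute for the MinxEnt solution.

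We will see that the conjecture follows from the implicit function
theorem. Convergence for fixed data, however, does not justify the
substitution. The degree grows with $\nu$, and the value of $\nu$
required could be unbounded as $n$ grows or as $\Sigma$ approaches
singularity, which are the situations of interest in high-resolution
estimation. Convexity gives no help here. The Alpha divergence grows
only linearly in $\Phi$, so it stays bounded when a peak of fixed
power becomes arbitrarily narrow, whereas $\KL(\Phi\|\Psi)$ does not.

The case $\nu=1$, $\Psi\equiv1$ is the old comparison between the
entropies $\int\log\Phi$ and $-\int\Phi\log\Phi$, which has been
discussed qualitatively and experimentally \cite{NN,JS}. Convergence
of entropy estimates as $n\to\infty$ is treated in \cite{BL}, and a
recent study of minimum divergence reconstruction from moments is
\cite{BLG}. The Burg spectrum equals $|p_{n-1}|^{-2}$, where $p_{n-1}$
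is an orthonormal polynomial. Entropy bounds for these polynomials
\cite{DK,AAD} concern their large values, while the peaks of the
spectrum correspond to their small values. To our knowledge, no
inequality uniform in $n$ and $\Sigma$ was known between the
discrimination information of $\Phi_\nu$ and that of $\Phi_\infty$,
for any $\nu$.

Our main result is such an inequality. For covariance extension with
unit power and flat prior it reads
\begin{equation}\label{intro}
\int\Phi_\nu\log\Phi_\nu\le\frac{2\nu}{2\nu-1}K
+C\log(2\nu)\log\Big(1+\frac K\nu\Big),\qquad
K=\int\Phi_\infty\log\Phi_\infty ,
\end{equation}
where $C$ is an absolute constant. General priors and banks of filters
change only the coefficient $\log(2\nu)$. We also prove that
$2\nu/(2\nu-1)$ is the best possible factor. It follows that a single
value of $\nu$, chosen independently of $n$ and of the conditioning of
$\Sigma$, solves the MinxEnt problem to any prescribed relative
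accuracy. The proof rests on a property of rational peaks. If
$\Phi_\nu$ carries some power at height $\lambda$, then every density
satisfying (\ref{constraint}) carries almost as much power at heights
of order $\lambda^{1-1/(2\nu)}$ or more.

\section{Spectrum approximation problem and optimal forms}
Let $\Sts$ be the set of bounded, coercive and even functions on
$\Ts$, and let $\Is$ consist of those satisfying (\ref{constraint}).
We assume that $\Psi\in\Sts$ is rational and that $\Is$ is non-empty;
feasibility is characterized in \cite{G02}. Let $a_1,\ldots,a_n$ be
the eigenvalues of $A$, repeated according to multiplicity. By
reachability, the entries of $\det(zI-A)G(z)$ form a basis of the real
polynomials of degree less than $n$. Hence
\begin{equation}\label{V}
\Vc:=\{G^*\Lambda G\;|\;\Lambda=\Lambda^T\in\Rs^{n\times n}\}
=\Big\{\frac{p(\cos\vartheta)}{\prod_k(1-2a_k\cos\vartheta+a_k^2)}
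\;\Big|\;p\text{ real},\ \deg p<n\Big\}.
\end{equation}
The denominator equals $\prod_k|\e^{j\vartheta}-a_k|^2$. Two even
densities have the same output covariance if and only if their
difference is orthogonal to $\Vc$.

The Alpha divergence of order $1-1/\nu$ is
$\Sc_\nu(\Phi\|\Psi)=\int\Psi f_\nu(\Phi/\Psi)$, where
\[
f_\nu(1)=0,\qquad f_\nu'(t)=\nu(1-t^{-1/\nu}).
\]
For $\nu=\infty$ we set $f_\infty(t)=t\log t-t+1$. Thus
$\Sc_1(\Phi\|\Psi)=\KL(\Psi\|\Phi)$ and
$\Sc_\infty(\Phi\|\Psi)=\KL(\Phi\|\Psi)$.

\begin{theorem}[Zorzi {\cite[Sections 4--6]{Z}}]\label{thZ}
For each integer $\nu\ge1$ and for $\nu=\infty$, the functional
$\Sc_\nu(\cdot\|\Psi)$ has a unique minimizer $\Phi_\nu$ on $\Is$. It
is the only element of $\Is$ of the form
\[
\Phi_\nu=\Psi Q^{-\nu},\quad Q-1\in\Vc,\quad Q>0\text{ on }\Ts
\quad(\nu<\infty),\qquad\qquad
\Phi_\infty=\Psi\e^{-q},\quad q\in\Vc .
\]
\end{theorem}

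Since $\log(\Phi_\infty/\Psi)\in\Vc$, every integrable $\Phi\ge0$
satisfying (\ref{constraint}) obeys the Pythagorean identity
\cite{Csiszar}
\begin{equation}\label{pyth}
\KL(\Phi\|\Psi)=\KL(\Phi\|\Phi_\infty)+\KL(\Phi_\infty\|\Psi).
\end{equation}

We need some notation on the open unit disc $\Ds$. The {\em Herglotz}
and {\em Poisson} integrals of a real function $f$ on $\Ts$ are
\[
\Hc f(\zeta)=\int\frac{\e^{j\vartheta}+\zeta}{\e^{j\vartheta}-\zeta}\,f,
\qquad Pf=\operatorname{Re}\Hc f .
\]
On $\Ts$ we have $\|\Hc f\|_2^2\le2\|f\|_2^2$ by Parseval's identity,
and $|\{|\Hc f|>s\}|\le C\|f\|_1/s$ for $s>0$ by Kolmogorov's theorem
\cite[Chapter III]{Garnett}. Here $|\{\cdot\}|$ is the normalized
measure of a set. The letter $C$ stands for absolute constants, which
may change from line to line. We write $t_+=\max\{t,0\}$ and
$\log^+t=(\log t)_+$.

\section{Comparison with the MinxEnt solution}
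Fix an integer $\nu\ge1$ and define
\begin{equation}\label{param}
\begin{gathered}
c_\nu=\frac{2\nu}{2\nu-1},\qquad K=\KL(\Phi_\infty\|\Psi),\qquad
M=\max\Big\{\int\Psi,\int\Phi_\infty\Big\},\\
\kappa=\frac{\max\{M,\max\Psi\}}{\min\Psi},\qquad
\ell=\log\frac{2\nu\kappa}{1-r}.
\end{gathered}
\end{equation}
If $A$ is singular, then $1\in\Vc$ and the data fix the total power.
When the prior is scaled to this power, $\kappa$ is its dynamic range
$\max\Psi/\min\Psi$.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for every bank of
filters, every rational prior, every feasible $\Sigma$ and every
integer $\nu\ge1$,
\begin{equation}\label{mainineq}
\KL(\Phi_\nu\|\Psi)\le c_\nu K+C\,\ell\,M\log\Big(1+\frac{K}{\nu M}\Big).
\end{equation}
\end{theorem}

For $r=0$ and $M=\kappa=1$ this is (\ref{intro}). From (\ref{pyth})
and $\log(1+t)\le t$ we also obtain the purely relative bound
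\begin{equation}\label{relative}
\KL(\Phi_\nu\|\Phi_\infty)=\KL(\Phi_\nu\|\Psi)-K\le\frac{C\ell}{\nu}\,K .
\end{equation}
Hence, for $0<\eps\le1$, a member of the family having degree at most
\[
\deg[\Psi]+\frac{Cn}{\eps}\log\frac{2\kappa}{\eps(1-r)}
\]
matches $\Sigma$ exactly and has discrimination information at most
$(1+\eps)K$.

We now prepare the proof. In Sections \ref{seclow} and \ref{sechigh}
we compare $\Phi:=\Phi_\nu=\Psi Q^{-\nu}$ with an arbitrary real
analytic $\Omega\in\Is$. There, $K$, $M$, $\kappa$ and $\ell$ are
defined by (\ref{param}) with $\Omega$ in place of $\Phi_\infty$, and
Theorem \ref{main} is the case $\Omega=\Phi_\infty$. Multiplying
$\Psi$, $\Omega$ and $\Sigma$ by a common constant multiplies both
sides of (\ref{mainineq}) by that constant. We may therefore assume
that $\min\Psi=1$, so that
\begin{equation}\label{norm}
1\le\Psi\le\kappa,\qquad M\le\kappa .
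\end{equation}
Put $\phi=\Phi/\Psi=Q^{-\nu}$ and $\omega=\Omega/\Psi$. Since
$Q-1\in\Vc$,
\begin{equation}\label{orth}
\int\Psi\,(1-Q)(\omega-\phi)=0 .
\end{equation}
Split $f_\infty=\psi_1+\psi_2$, where $\psi_1=f_\infty$ on $(0,1]$ and
$\psi_1=f_\nu$ on $[1,\infty)$. Let $\chi(L)=1-\e^{-L/\nu}$.
Differentiating twice, one checks that
\begin{equation}\label{layers}
\psi_1(t)=\int_0^\infty(t-\e^L)_+\,\e^{-L/\nu}\,\de L\quad(t\ge1),\qquad
\psi_2(t)=\int_0^\infty(t-\e^L)_+\,\chi(L)\,\de L\quad(t>0).
\end{equation}
These are instances of the standard integral representation of
$f$-divergences \cite{LV}. Write $K=K_1+K_2$ with
$K_i=\int\Psi\psi_i(\omega)$, and let $\psi_0(t)=(\sqrt t-1)^2$. Then
\begin{equation}\label{basic}
\psi_0(t)\le\psi_1(t)\le1+\nu t,\qquad\text{and so}\qquad
K_1\le\min\{K,2\nu M\}.
\end{equation}
The lower bound follows from $\log t\ge2(1-t^{-1/2})$ when $t\le1$,
and from $f_\nu'(t)\ge1-1/t\ge\psi_0'(t)$ when $t\ge1$.

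By (\ref{layers}), $\psi_1$ accounts for the moderate levels, $L$ up
to order $\nu$, and $\psi_2$ for the high ones. The two cases are
treated separately.

\section{Case of the moderate levels}\label{seclow}
Here we only use the optimality of $\Phi$ and relation (\ref{orth}).

\begin{lemma}\label{lemlow}
We have $\int\Psi\psi_1(\phi)\le(1+7/\nu)K_1$. Consequently
$\int\Psi\psi_0(\phi)\le8K_1$ and $\int\Phi\le34\nu M$.
\end{lemma}

\begin{proof}
Let $\nu\ge2$. For $t\le1$ we have $f_\infty(t)\le f_\nu(t)$, by
comparison of the second derivatives. Moreover
\[
\frac{\nu-1}{\nu}f_\nu(t)=\nu t(1-t^{-1/\nu})-t+1\le f_\infty(t).
\]
Thus $\psi_1\le f_\nu\le\frac{\nu}{\nu-1}\psi_1$ on $(0,\infty)$, and
\[
\int\Psi\psi_1(\phi)\le\Sc_\nu(\Phi\|\Psi)\le\Sc_\nu(\Omega\|\Psi)
\le\frac{\nu}{\nu-1}K_1 .
\]
Let $\nu=1$. Then $Q=1/\phi$, and (\ref{orth}) can be rearranged as
\[
\int\Psi\,\frac{(\sqrt\omega-\phi)^2}{\phi}=\int\Psi\psi_0(\omega).
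\]
The fraction is at least $(\omega^{1/4}-\sqrt\phi)^2$, and
$|\omega^{1/4}-1|\le|\sqrt\omega-1|$. The triangle inequality in $L_2$
with weight $\Psi$ gives
$\int\Psi\psi_0(\phi)\le4\int\Psi\psi_0(\omega)\le4K_1$. For $\nu=1$
we have $\psi_1''\le t^{-3/2}=2\psi_0''$, hence $\psi_1\le2\psi_0$.
This proves the first claim. The other two follow from (\ref{basic})
and $\phi\le2+2\psi_0(\phi)$.
\end{proof}

The errors made at the high levels will be measured by the function
\[
g:=\Hc[(1+Q)(\Omega-\Phi)] .
\]

\begin{lemma}\label{lemg}
For $R\ge\kappa$ we have $\int\log^+(|g|/R)\le CK_1/R$.
\end{lemma}

\begin{proof}
The value of $Q$ lies between $1$ and $1/\phi$. Hence
$(1-Q)(\omega-\phi)$ is positive in two cases only. If
$1<\phi<\omega$, it is at most $(\omega-1)^2/\omega$. If
$\omega<\phi<1$, it is at most
$(1-\phi)(1-\omega/\phi)\le(1-\omega)^2$. In both cases it is at most
$4\psi_0(\omega)$. By (\ref{orth}) its positive and negative parts
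have the same integral against $\Psi$. Therefore
\[
\|(Q-1)(\Omega-\Phi)\|_1\le8K_1 .
\]
Now $\omega-\phi=2(\sqrt\omega-\sqrt\phi)+\psi_0(\omega)-\psi_0(\phi)$,
so that $(1+Q)(\Omega-\Phi)=\rho_1+\rho_2$ with
\[
\rho_1=(Q-1)(\Omega-\Phi)+2\Psi\big(\psi_0(\omega)-\psi_0(\phi)\big),
\qquad\rho_2=4\Psi(\sqrt\omega-\sqrt\phi).
\]
By Lemma \ref{lemlow} and (\ref{norm}), $\|\rho_1\|_1\le CK_1$ and
$\|\rho_2\|_2^2\le C\kappa K_1$. The inequalities of Kolmogorov and
Chebyshev give
\[
|\{|g|>s\}|\le CK_1\Big(\frac1s+\frac{\kappa}{s^2}\Big)\le\frac{CK_1}{s},
\qquad s\ge\kappa .
\]
It remains to integrate over $[R,\infty)$ with respect to $\de s/s$.
\end{proof}

\section{Case of the high levels}\label{sechigh}
By (\ref{V}) and the Fej\'er--Riesz theorem, $Q=|E|^2$ on $\Ts$, where
\[
E(\zeta)=E_0\prod_{k=1}^n\frac{1-\bar z_k\zeta}{\zeta-a_k},\qquad
E_0>0,\quad|z_k|<1 .
\]
Some of the $z_k$ may be zero, and common factors are allowed. The
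first lemma is the source of the factor $c_\nu$. It says that, on the
radius ending at a high peak, $E$ and the Poisson integral of
$Q^{-\nu}$ cannot both be small.

\begin{lemma}\label{lemgrowth}
Let $\xi\in\Ts$, $0<\delta\le(1-r)/2$ and $\zeta=(1-\delta)\xi$. Then
\[
\phi(\xi)^{1/c_\nu}=Q(\xi)^{\frac12-\nu}
\le18\sqrt\nu\;|E(\zeta)|\;P[Q^{-\nu}](\zeta).
\]
\end{lemma}

\begin{proof}
Put $\varrho=1-\delta$, $d_k=|\xi-z_k|$ and $b_k=|\xi-a_k|\ge2\delta$.
Define
\[
W(\tau)=\prod_{k=1}^n\frac{1+\tau/d_k^2}{1-\tau/b_k^2},\qquad
0\le\tau\le\delta^2 .
\]
We show that $W$ bounds the growth of $|E|^2$ along the radius from
below, and its growth along the circle from above. Since
$1-\varrho|z_k|^2\ge\delta$ and $\varrho-|a_k|^2\ge\delta$, we have
\begin{align*}
|1-\bar z_k\zeta|^2&=\varrho d_k^2+\delta(1-\varrho|z_k|^2)
\ge\varrho(d_k^2+\delta^2),\\
|\zeta-a_k|^2&=\varrho b_k^2-\delta(\varrho-|a_k|^2)
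\le\varrho(b_k^2-\delta^2).
\end{align*}
Hence
\begin{equation}\label{vert}
|E(\zeta)|^2\ge Q(\xi)W(\delta^2).
\end{equation}
Next,
$(\xi\e^{jt}-z)(\xi\e^{-jt}-z)=(\xi-z)^2+2\xi z(1-\cos t)$. For
$|z|<1$ the modulus of this number differs from $|\xi-z|^2$ by at most
$t^2$. Taking $z=z_k$ and $z=a_k$, we get
\begin{equation}\label{horiz}
\sqrt{Q(\xi\e^{jt})\,Q(\xi\e^{-jt})}\le Q(\xi)W(t^2),\qquad|t|\le\delta .
\end{equation}
The Taylor coefficients of $W$ are nonnegative. So $W$ is convex, and
$W(t^2)\le1+W(\delta^2)t^2/\delta^2$. Let
$t_0=\delta/\sqrt{\nu W(\delta^2)}\le\delta$. For $|t|\le t_0$ we have
$W(t^2)^\nu\le(1+1/\nu)^\nu\le\e$. By (\ref{horiz}) and the
arithmetic-geometric mean inequality,
\[
Q(\xi\e^{jt})^{-\nu}+Q(\xi\e^{-jt})^{-\nu}\ge2\e^{-1}Q(\xi)^{-\nu},
\qquad0\le t\le t_0 .
\]
At these points the Poisson kernel of $\zeta$ is at least
$\delta/(\delta^2+t^2)\ge1/(2\delta)$. Therefore
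\[
P[Q^{-\nu}](\zeta)\ge\frac{t_0\,Q(\xi)^{-\nu}}{2\pi\e\,\delta}
=\frac{Q(\xi)^{-\nu}}{2\pi\e\sqrt{\nu W(\delta^2)}} .
\]
Multiply by the square root of (\ref{vert}). The term $W(\delta^2)$
cancels, and $2\pi\e<18$.
\end{proof}

The second lemma uses the whole of constraint (\ref{constraint}). It
shows that $P\Omega$ is close to $P\Phi$ wherever $E$ is large. Its
first step is the classical reading of (\ref{constraint}) as a set of
interpolation conditions \cite{BGL,G02}.

\begin{lemma}\label{leminterp}
For $R>0$ and $r<|\zeta|<1$,
\[
|E(\zeta)|\,|P\Omega(\zeta)-P\Phi(\zeta)|
\le\frac R2\exp\Big(P\big[\log^+(|g|/R)\big](\zeta)\Big).
\]
\end{lemma}

\begin{proof}
The function $\Omega-\Phi$ is even and real analytic. Hence
$H=\Hc[\Omega-\Phi]$ is holomorphic near $\overline\Ds$, it is real on
the real axis, and
\[
H(\zeta)=\int\frac{1-\zeta^2}{1-2\zeta\cos\vartheta+\zeta^2}\,(\Omega-\Phi),
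\qquad\zeta\in\Ds .
\]
The $i$-th derivative of this kernel at $\zeta=a$ is a polynomial in
$\cos\vartheta$ of degree at most $i$, divided by
$(1-2a\cos\vartheta+a^2)^{i+1}$. If $a$ is an eigenvalue of $A$ of
multiplicity greater than $i$, this function belongs to $\Vc+j\Vc$ by
(\ref{V}). Thus $H$ vanishes at $a_1,\ldots,a_n$, with multiplicities.

Regard $Q$ as the real rational function
$E(\zeta)\overline{E(1/\bar\zeta)}$. The zeros just found cancel the
poles of $E$ and of $Q$ in $\Ds$, so $EH$ and $(1+Q)H$ are holomorphic
near $\overline\Ds$. The latter is real at the origin, and its real
part on $\Ts$ is $(1+Q)(\Omega-\Phi)$. Hence it equals $g$. It follows
that $|EH|=\sqrt Q\,|H|\le|g|/2$ on $\Ts$. The function
$\log(2|EH|/R)$ is subharmonic, so it is at most $P[\log^+(|g|/R)]$ in
$\Ds$. Finally, $|P\Omega-P\Phi|\le|H|$.
\end{proof}

The third lemma turns an inequality between Poisson integrals on
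radial segments into an inequality between masses. It is a
quantitative relative of Beurling's minimum principle and of the
theory of sets of determination \cite{Beurling,Gardiner}. To preserve
the factor $c_\nu$ we need a constant close to one. Parametrize the
radius ending at $\xi$ by
\[
\zeta_\xi(t)=\frac{t-1}{t+1}\,\xi,\qquad t\ge1 .
\]

\begin{lemma}\label{lemslit}
Let $f\ge0$ be continuous on $\Ts$, let $S\subset\Ts$ be compact, let
$Y:S\to(1,\infty)$ be a bounded Borel function, and let $0<\eps<1$.
Suppose that $Pf\ge P\Phi$ on each segment
\[
J_\xi=\{\zeta_\xi(t)\;|\;Y(\xi)\le t\le Y(\xi)/\eps\},\qquad\xi\in S .
\]
Then $\int f\ge(1-\eps)\int_S\Phi$.
\end{lemma}

\begin{proof}
Fix $\xi\in S$ and write $Y=Y(\xi)$. The map
$s=(\xi+\zeta)/(\xi-\zeta)$ sends $\Ds$ onto the right half-plane, the
origin to $1$, and $J_\xi$ onto $[Y,Y/\eps]$. Using the principal
square root, put
\[
F(s)=s\sqrt{\frac{s^2-Y^2}{s^2-Y^2/\eps^2}},\qquad
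v_\xi(\zeta)=\operatorname{Re}\big(s-F(s)\big).
\]
Then $v_\xi$ is harmonic in $\Ds\setminus J_\xi$, and it has three
properties.
\begin{enumerate}
\item $v_\xi(\zeta)$ is at most $\operatorname{Re}s$, which is the
Poisson kernel of $\zeta$ at $\xi$. Indeed, for $0<\arg s<\pi/2$ the
fraction lies in the lower half-plane, so that $|\arg F(s)|<\pi/2$.
The other points follow by symmetry and continuity.
\item $v_\xi(0)=1-\sqrt{(Y^2-1)/(Y^2\eps^{-2}-1)}\ge1-\eps$.
\item $v_\xi(\zeta)\to0$ as $|\zeta|\to1$, uniformly in $\xi\in S$.
Indeed, $s-F(s)$ is continuous and purely imaginary on the imaginary
axis, it is $O(1/s)$ at infinity, and $Y$ stays in a compact interval.
\end{enumerate}
The open set $U=\{\zeta\in\Ds\;|\;Pf(\zeta)<P\Phi(\zeta)\}$ meets none
of the segments. If $0\notin U$, then $\int f\ge\int\Phi$ and we are
done. Otherwise let $v(\zeta)=\int_Sv_\xi(\zeta)\Phi(\xi)$, where the
integration is in $\xi$. A compact subset of $U$ has positive distance
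from the union of the segments, so the $v_\xi$ are uniformly bounded
on it. Hence $v$ is harmonic in $U$, and $v\le P\Phi$ there by
property 1. On $\partial U\cap\Ds$ we have $P\Phi=Pf$, and on
$\partial U\cap\Ts$ property 3 applies. Thus $\limsup(v-Pf)\le0$ at
each point of $\partial U$. The maximum principle and property 2 yield
\[
(1-\eps)\int_S\Phi\le v(0)\le Pf(0)=\int f .\qedhere
\]
\end{proof}

We can now prove the property of rational peaks announced in the
Introduction.

\begin{proposition}\label{peaks}
Assume (\ref{norm}). Let $0<\eps\le1/6$ and
$\lambda\ge4\nu\kappa/(1-r)$, and put
\[
S=\big\{\xi\in\Ts\;|\;\phi(\xi)^{1/c_\nu}\ge25\sqrt\nu\,\lambda\,\eps^{-5}\big\}.
\]
Then
\[
\int_S\Phi\le\int(\Omega-\lambda)_++C\eps K_1 .
\]
\end{proposition}

\begin{proof}
Let $u=P\Phi$, $\mu=\lambda\eps^{-2}$ and $R=\lambda\eps^{-4}$. By
Lemma \ref{lemlow}, $u(0)\le34\nu\kappa\le(1-r)\mu/4$. On $S$ we have
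$\Phi\ge\phi\ge2\mu$. For $\xi\in S$, let $Y(\xi)$ be the least $t$
such that $u(\zeta_\xi(t))=\mu$. Since $u$ is uniformly continuous on
$\overline\Ds$, the function $Y$ is bounded and lower semicontinuous.
Along a radius, Harnack's inequality reads
\[
u(\zeta_\xi(t))\le\max\{t/t',t'/t\}\;u(\zeta_\xi(t')).
\]
It gives $Y(\xi)\ge\mu/u(0)\ge4/(1-r)$. Therefore every
$\zeta\in J_\xi$ satisfies
\begin{equation}\label{onslit}
1-|\zeta|\le\frac{1-r}{2},\qquad\eps\mu\le u(\zeta)\le\frac\mu\eps .
\end{equation}
We claim that Lemma \ref{lemslit} applies to
\[
f=\frac{(\Omega-\lambda)_+}{1-2\eps}+\frac\mu\eps\,\log^+\frac{|g|}{R}.
\]
Let $\xi\in S$ and $\zeta\in J_\xi$. If
$P[\log^+(|g|/R)](\zeta)\ge1$, then $Pf(\zeta)\ge\mu/\eps\ge u(\zeta)$.
Otherwise we use Lemma \ref{leminterp}, then Lemma \ref{lemgrowth}
together with $Q^{-\nu}\le\Phi$, and finally $9\e<25$:
\[
|P\Omega(\zeta)-u(\zeta)|\le\frac{\e R}{2|E(\zeta)|}
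\le\frac{9\e\sqrt\nu\,R}{\phi(\xi)^{1/c_\nu}}\,u(\zeta)\le\eps\,u(\zeta).
\]
By (\ref{onslit}) we also have $\lambda=\eps^2\mu\le\eps u(\zeta)$.
Hence
\[
P[(\Omega-\lambda)_+](\zeta)\ge P\Omega(\zeta)-\lambda\ge(1-2\eps)u(\zeta),
\]
and the claim holds. Lemmas \ref{lemslit} and \ref{lemg} now give
\[
(1-\eps)\int_S\Phi\le\frac{1}{1-2\eps}\int(\Omega-\lambda)_+
+\frac\mu\eps\cdot\frac{CK_1}{R},
\]
and the last term equals $C\eps K_1$. Since $\lambda\ge4\Psi$ and
$(t-4)_+\le4\psi_0(t)$, we have $\int(\Omega-\lambda)_+\le4K_1$. Thus
removing the factors $1-\eps$ and $1-2\eps$ costs at most a further
$C\eps K_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $L\ge0$ define
\[
T_\Phi(L)=\int(\Phi-\e^L\Psi)_+,\qquad T_\Omega(L)=\int(\Omega-\e^L\Psi)_+,
\qquad h(L)=c_\nu\big(L+20\ell+10\log(1+L)\big).
\]
Apply Proposition \ref{peaks} with
\[
\lambda=\frac{4\nu\kappa}{1-r}\,\e^L,\qquad\eps=\frac{1}{6\nu(1+L)^2}.
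\]
Since $100\cdot6^5<2^{20}$, we have
$25\sqrt\nu\,\lambda\eps^{-5}\le\e^{h(L)/c_\nu}$. So $S$ contains the
set where $\phi\ge\e^{h(L)}$. As $\lambda\ge\e^L\Psi$, we obtain
\begin{equation}\label{tails}
T_\Phi(h(L))\le T_\Omega(L)+\frac{CK_1}{\nu(1+L)^2}.
\end{equation}
For the levels below $h(0)$ we use that $T_\Phi$ is nonincreasing. By
(\ref{layers}) and Lemma \ref{lemlow},
\[
T_\Phi(L)\chi(L)\le\frac1\nu\int_0^LT_\Phi(s)\,\e^{-s/\nu}\,\de s
\le\frac1\nu\int\Psi\psi_1(\phi)\le\frac{8K_1}{\nu}.
\]
Split $\int\Psi\psi_2(\phi)=\int_0^\infty T_\Phi\,\chi\,\de L$ at
$h(0)\le40\ell$, and change variable by $h$ in the upper part. Since
$1\le h'\le22$, inequality (\ref{tails}) gives
\begin{equation}\label{split}
\int\Psi\psi_2(\phi)\le\frac{C\ell K_1}{\nu}
+\int_0^\infty T_\Omega(L)\,\chi(h(L))\,h'(L)\,\de L .
\end{equation}

We compare the weight in (\ref{split}) with $c_\nu\chi(L)$. From
$c_\nu-1\le1/\nu$ and $\log(1+L)\le\log\nu+L/\nu$ we get
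$0\le h(L)-L\le C\ell(1+L/\nu)$. As $\chi$ is concave,
\[
\chi(h(L))-\chi(L)\le\frac{C\ell}{\nu}\Big(1+\frac L\nu\Big)\e^{-L/\nu}
\le\frac{C\ell}{\nu+L}.
\]
Moreover $0\le h'(L)-c_\nu\le20/(1+L)$, and
$\chi(L)/(1+L)\le2/(\nu+L)$ because $\chi(L)\le\min\{1,L/\nu\}$. Hence
\[
\chi(h(L))\,h'(L)\le c_\nu\chi(L)+\frac{C\ell}{\nu+L}.
\]
By (\ref{layers}), $\int_0^\infty T_\Omega\,\chi\,\de L=K_2$ and
$\int_0^\infty T_\Omega\,\de L\le K$. Also $0\le T_\Omega\le M$, and
$1/(\nu+L)$ is decreasing. Therefore
\[
\int_0^\infty\frac{T_\Omega(L)}{\nu+L}\,\de L
\le\int_0^{K/M}\frac{M}{\nu+L}\,\de L
=M\log\Big(1+\frac{K}{\nu M}\Big)=:\Delta .
\]
By (\ref{basic}), $K_1/\nu\le M\min\{K/(\nu M),2\}\le2\Delta$. Thus
(\ref{split}) and Lemma \ref{lemlow} give, respectively,
\[
\int\Psi\psi_2(\phi)\le c_\nu K_2+C\ell\Delta,\qquad
\int\Psi\psi_1(\phi)\le K_1+14\Delta .
\]
Adding these inequalities proves (\ref{mainineq}), since $c_\nu>1$ and
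$\ell\ge\log2$.
\end{proof}

\section{Optimality of the factor}
The factor $c_\nu$ is already needed for covariance extension with a
flat prior. The extremal spectra consist of a narrow band and of a
much narrower line far from it.

\begin{theorem}\label{sharp}
Let $\nu\ge1$ be an integer, let $\gamma<c_\nu$, and let
$\Psi\equiv1$. There are an integer $n$ and a family of feasible
covariance extension problems with $n$ lags and unit power along which
$K\to\infty$ and $\KL(\Phi_\nu\|\Psi)\ge\gamma K$.
\end{theorem}

\begin{proof}
Choose an integer $k$ so large that
\[
p:=\frac{2k\nu-1}{2\nu-1}>\max\{1,\gamma\}\,(k+3),
\]
and let $n=k+2$. Then $\Vc$ is the space of polynomials of degree at
most $k+1$ in $X=\sin^2(\vartheta/2)$. In this proof $\eta\to0^+$, and
implied constants may depend on $k$ and $\nu$. Put $\sigma=\eta^p$, so
that $\sigma^{2\nu-1}=\eta^{2k\nu-1}$, and define
\begin{equation}\label{example}
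Q=\eta^{\frac1\nu-2k}(X+\sigma^2)(1-X+\eta^2)^k,\qquad\Phi=Q^{-\nu}.
\end{equation}
Let $I_0$ and $I_1$ be the half circles centred at $\vartheta=0$ and
$\vartheta=\pi$. Then
\[
\Phi\asymp\frac1\sigma\Big(1+\frac{\vartheta^2}{\sigma^2}\Big)^{-\nu}
\ \text{ on }I_0,\qquad
\Phi\asymp\frac1\eta\Big(1+\frac{(\vartheta-\pi)^2}{\eta^2}\Big)^{-k\nu}
\ \text{ on }I_1 .
\]
Substitute $\vartheta=2\sigma t$ and $\vartheta=\pi+2\eta t$. By
dominated convergence, the integrals of $\Phi$ over $I_0$ and $I_1$
tend to
\[
m_0=\frac1\pi\int_\Rs\frac{\de t}{(1+t^2)^{\nu}},\qquad
m_1=\frac1\pi\int_\Rs\frac{\de t}{(1+t^2)^{k\nu}}\le m_0 .
\]
Restricting the nonnegative integrand $f_\infty(\Phi)$ to
$|\vartheta|\le N\sigma$, with $N$ arbitrarily large, we find
\begin{equation}\label{lower}
\KL(\Phi\|1)\ge(m_0p-o(1))\log(1/\eta).
\end{equation}

We now widen the line without changing the lags. Let
$s=\eta^{k+2}>\sigma$. Let $\Omega_0$ be obtained from $\Phi$ by
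replacing it on $[-s,s]$ with its mean value there. Then
$\Omega_0=O(1/s)$ on $I_0$. The functions $u_i=((1-X)/\eta^2)^i$,
$0\le i\le k+1$, form a basis of $\Vc$. Their oscillation on $[-s,s]$
is $O(s^2\eta^{-2i})=O(\eta^2)$, so that
\[
\int u_i(\Phi-\Omega_0)=O(\eta^2).
\]
Let $J$ be the arc $|\vartheta-\pi|\le2\eta$. The matrix with entries
$\eta^{-1}\int_Ju_iu_l$ converges to the positive definite matrix with
entries $\pi^{-1}\int_{-1}^1t^{2i+2l}\,\de t$. Hence there are
coefficients $\beta_i=O(\eta^2)$ such that, for
\[
\Omega=\Omega_0+\eta^{-1}\mathbf 1_J\sum_i\beta_iu_i ,
\]
the difference $\Omega-\Phi$ is orthogonal to $\Vc$. The correction is
$O(\eta)$, whereas $\Omega_0\asymp1/\eta$ on $J$. Thus $\Omega\in\Sts$
for small $\eta$. Since $\Omega=O(1/s)$ on $I_0$ and
$\Omega=O(1/\eta)$ on $I_1$,
\begin{equation}\label{upper}
\KL(\Omega\|1)\le\big(m_0(k+2)+m_1+o(1)\big)\log(1/\eta).
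\end{equation}

Divide $\Phi$ and $\Omega$ by their common power, which tends to
$m_0+m_1$. Up to bounded terms, this divides both divergences by that
power. By Theorem \ref{thZ}, the normalized $\Phi$ is the solution
$\Phi_\nu$ for its own lags, and the normalized $\Omega$ is feasible.
From (\ref{lower}) and (\ref{upper}) we conclude that
\[
\liminf_{\eta\to0}\frac{\KL(\Phi_\nu\|1)}{K}\ge\frac{p}{k+3}>\gamma .
\]
Finally, $K\to\infty$ by (\ref{lower}) and Theorem \ref{main}.
\end{proof}

\begin{remark}
The factor cannot be improved by changing the function of $q\in\Vc$
which appears in the optimal form. Consider solutions
$\Psi\,\varphi(q)$, where $\varphi$ is a fixed rational function of
degree at most $\nu$ which maps a half-line $(x_0,\infty)$
decreasingly onto $(0,\infty)$. They obey the same degree bound as
$\Phi_\nu$. The function $\varphi$ has a pole of some order $i\le\nu$
at $x_0$. Take $q=x_0+Q$, with $Q$ as in (\ref{example}) and $i$ in
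place of $\nu$. There is $c>0$ such that
$|\varphi(q)-cQ^{-i}|\le\delta Q^{-i}+O_\delta(1)$ for every
$\delta>0$. This difference also tends to zero for
$\vartheta\ne0,\pi$, and hence in $L_1$. The proof of (\ref{lower})
and (\ref{upper}) then applies with $m_0,m_1$ multiplied by $c$. So
the worst-case factor is at least $c_i\ge c_\nu$.
\end{remark}

\begin{remark}
For fixed $\nu$, the dependence of (\ref{mainineq}) on $\log\kappa$ is
necessary. Take two lags, $\Psi=(X+\eta^2)^\nu$ and $Q=X+\sigma^2$
with $\sigma=\eta^{c_\nu}$. Then $\Phi_\nu=\Psi Q^{-\nu}\ge1$, and its
power is bounded because $\eta^{2\nu}=\sigma^{2\nu-1}$. Thus $\Sigma$
stays in a compact set of positive definite matrices, and it is
matched by uniformly bounded autoregressive spectra of order one. As
$\int|\log\Psi|$ is bounded, so are $K$ and $M$. On the other hand,
the arc $|\vartheta|\le\sigma$ contributes to $\KL(\Phi_\nu\|\Psi)$ a
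term of order $\log(1/\eta)\asymp\log\kappa$.
\end{remark}

\section{Features of the two ends of the family}
By Theorem \ref{sharp}, the worst-case relative excess of $\Phi_\nu$
is at least $1/(2\nu-1)$. For fixed data the excess decays faster. The
next result proves the conjecture in \cite[Section 7]{Z}.

\begin{proposition}\label{fixed}
Fix $G$, $\Psi$ and $\Sigma$, and write
$\Phi_\infty=\Psi\e^{-q_\infty}$. Let $D$ be the component of
$q_\infty^2/2$ orthogonal to $\Vc$ in $L_2$ with weight $\Phi_\infty$.
Then, as $\nu\to\infty$,
\[
\Phi_\nu=\Phi_\infty\Big(1+\frac D\nu+O(\nu^{-2})\Big)
\ \text{ uniformly on }\Ts,\qquad
\KL(\Phi_\nu\|\Psi)=K+\frac{1}{2\nu^2}\int\Phi_\infty D^2+O(\nu^{-3}).
\]
\end{proposition}

\begin{proof}
Let $\Pi$ be the orthogonal projection of $L_2(\Ts)$ onto $\Vc$. The
map
\[
\Phi(\tau,q)=\Psi(1+\tau q)^{-1/\tau}
=\Psi\exp\Big(-q+\frac{\tau q^2}{2}-\frac{\tau^2q^3}{3}+\cdots\Big)
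\]
is analytic near $(0,q_\infty)\in\Rs\times\Vc$, with values in the
continuous functions on $\Ts$. At that point, the derivative of
$\Pi[\Phi(\tau,q)-\Phi_\infty]$ with respect to $q$ is
$\delta q\mapsto-\Pi[\Phi_\infty\delta q]$, which is negative definite
on $\Vc$. The implicit function theorem gives an analytic curve
$q(\tau)$ such that $q(0)=q_\infty$ and $\Phi(\tau,q(\tau))\in\Is$. By
Theorem \ref{thZ}, $\Phi_\nu=\Phi(1/\nu,q(1/\nu))$ for large $\nu$.
The derivative of $\Phi(\tau,q(\tau))$ at $\tau=0$ is
$\Phi_\infty(q_\infty^2/2-q'(0))$. It is orthogonal to $\Vc$, so it
equals $\Phi_\infty D$. This proves the first expansion. The second
follows from it by (\ref{pyth}).
\end{proof}

At the other end of the family, $\nu=1$, we obtain statements on
autoregressive approximation. They require neither smoothness nor
positivity of the true spectrum, and not even the Szeg\H{o} condition.

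\begin{corollary}\label{burg}
Let $\Omega\ge0$ be even with $\int\Omega=1$. For $N\ge1$, let
$\Phi^{(N)}$ be the Burg spectrum which matches the lags $0,\ldots,N$
of $\Omega$.
\begin{enumerate}
\item For every $N$,
\[
\int\Phi^{(N)}\log\Phi^{(N)}\le2\int\Omega\log\Omega
+C\log\Big(1+\int\Omega\log\Omega\Big),
\]
and the factor $2$ cannot be lowered.
\item The sequence $\Phi^{(N)}$ is uniformly integrable, and
$\int_S\Phi^{(N)}\to\int_S\Omega$ for every measurable $S\subset\Ts$.
\end{enumerate}
\end{corollary}

\begin{proof}
The Toeplitz matrices of $\Omega$ are positive definite, and
$\Phi^{(N)}$ is the solution $\Phi_1$ for $\Psi\equiv1$. Here $r=0$
and $M=\kappa=1$, and $K\le\int\Omega\log\Omega$ by (\ref{pyth}). The
first claim follows from Theorems \ref{main} and \ref{sharp}.

For the second claim, fix $N$ and consider
\[
(1-\delta)\,P\Omega(\varrho\,\e^{j\vartheta})+\delta\,\Phi^{(N)}+q ,
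\qquad0<\delta,\varrho<1,
\]
where $q\in\Vc$ is chosen to restore the lags of $\Omega$. As
$\varrho\to1$ we have $q\to0$ uniformly, so this function is
eventually positive. Hence $\Omega$ is a limit in $L_1$ of real
analytic elements of $\Is$. Apply Proposition \ref{peaks} to them,
recalling that $K_1\le2$, and pass to the limit. For $\lambda\ge4$ and
$\eps\le1/6$ we get
\[
\int_{\{\Phi^{(N)}\ge625\lambda^2\eps^{-10}\}}\Phi^{(N)}
\le\int(\Omega-\lambda)_++C\eps .
\]
The right-hand side is independent of $N$ and can be made arbitrarily
small. This is uniform integrability. By the Dunford--Pettis theorem
the sequence is relatively weakly compact in $L_1(\Ts)$. Each of its
weak limit points has the Fourier coefficients of $\Omega$, so the
sequence converges weakly to $\Omega$.
\end{proof}

\begin{remark}
The roles of the two entropies cannot be exchanged. Take two lags,
$\Psi\equiv1$ and $\Phi_\infty=\e^{\beta\cos\vartheta}/
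\int\e^{\beta\cos\vartheta}$. As $\beta\to\infty$, Laplace's method
shows that the first lag $\rho$ satisfies $1-\rho\sim1/(2\beta)$, and
that $-\int\log\Phi_\infty\sim\beta$. The optimal value is only
$-\int\log\Phi_1=-\log(1-\rho^2)\sim\log\beta$. Thus the Burg spectrum
is always within a bounded factor of the optimum for both criteria,
while the Shannon spectrum is not.
\end{remark}

\section{Conclusion}
We have determined the leading-order cost of replacing the MinxEnt
solution with the rational Alpha solution of index $\nu$. In the worst
case the discrimination information is multiplied by $2\nu/(2\nu-1)$.
This factor is $2$ for the Burg and Georgiou--Lindquist estimates and
$4/3$ for the Hellinger estimate, and it tends to one along the
family. The remainder does not involve the number of constraints or
the conditioning of the data, so the family approximates the MinxEnt
solution with a guaranteed relative accuracy.

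Two questions on the remainder are left open. For covariance extension
with unit power and flat prior, our results place the supremum of
$\KL(\Phi_\nu\|\Psi)/K$ between $2\nu/(2\nu-1)$ and
$1+C\log(2\nu)/\nu$, and we do not know whether it equals the lower
value. Nor do we know whether the term $\log(1/(1-r))$ in $\ell$ is
necessary.

\end{document}
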